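\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Uniform convergence of inverse iteration with shift\\via a Gaussian weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we give a short proof of the $L^{2}$ and uniform convergence theorems of Biezuner, Ercole, Giacchini and Martins for inverse iteration with shift, applied to the Dirichlet Laplacian on an arbitrary bounded domain $\Omega\subset\mathbb{R}^{N}$. As in their work, the shift is positive and is not an eigenvalue, and exactly one of the eigenvalues present in the starting function $u\in L^{2}(\Omega)$ is nearest to it. Uniform convergence is obtained from one integration by parts against a Gaussian and one telescoping sum. No prior bound for eigenfunctions or eigenvalues, no Sobolev inequality and no maximum principle is used. The resulting error estimate is explicit and holds at every step $n>N/4$.
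\end{abstract}

\section{Introduction}

In \cite{BEGM} Biezuner, Ercole, Giacchini and Martins studied the approximation of Dirichlet eigenpairs of the Laplacian in a bounded domain $\Omega\subset\mathbb{R}^{N}$, $N\geqslant1$, by the process
\begin{equation}
\phi_{0}:=u\quad\text{and}\quad\left\{
\begin{array}{rcll}
-\Delta_{\sigma}\phi_{n+1}&=&\phi_{n}&\text{in }\Omega,\\
\phi_{n+1}&=&0&\text{on }\partial\Omega.
\end{array}\right.\label{iteration}
\end{equation}
Here $0\neq u\in L^{2}(\Omega)$, $\Delta_{\sigma}:=\Delta+\sigma I$, and the \textit{shift} $\sigma>0$ is not an eigenvalue. Suppose that a single eigenvalue $\lambda$ is nearest to $\sigma$ among those occurring in the expansion of $u$, and let $e$ be the corresponding component of $u$. They showed that the rescaled iterates converge to $e$ at an exponential rate, both in $L^{2}(\Omega)$ \cite[Theorem 3]{BEGM} and uniformly \cite[Theorem 8]{BEGM}. The second result justifies their algorithm, which recovers $\lambda$ from the quotient $\phi_{n}/\phi_{n+1}$ at one point outside the nodal set of $e$.

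In the present paper we prove both theorems in full by a simpler argument. The $L^{2}$ theory is essentially that of matrices (see \cite{TB}). The difficulty lies in the uniform estimate, since $u$ may be unbounded and $\partial\Omega$ may be irregular. In \cite{BEGM} the eigenfunction expansion is estimated term by term. This takes an $L^{\infty}$ bound for eigenfunctions due to Lindqvist, the eigenvalue inequality of Li and Yau \cite{LY}, and a comparison of series.

Our approach is to measure each iterate in the $L^{2}$-norm weighted by a Gaussian of variance $2t$ centered at a point $x$. As $t\rightarrow0$, this norm recovers the absolute value at $x$. For $u$ it grows at most like $t^{-N/4}$. An integration by parts shows that each step of (\ref{iteration}) integrates this singularity once, so it disappears after more than $N/4$ steps.

The fact that powers of the resolvent map $L^{2}(\Omega)$ into $L^{\infty}(\Omega)$ is classical. It is usually derived from the domination of the Dirichlet heat kernel by the free one (see \cite{Davies}, and \cite[Theorem 1.6]{BHV} for eigenfunctions). For $N=3$, Xie \cite{Xie} obtained a sharp inequality of this type by comparing Green functions. Gaussian weights are also well known. The identity behind our Lemma \ref{weight} is the first step in the parabolic frequency method of Poon \cite{Poon} (see also \cite{EKPV}), and it is related to the integral maximum principle \cite{Grigoryan}. Luo and Maz'ya \cite{LM} obtain pointwise bounds in arbitrary bounded domains with a fundamental solution as the weight. What we contribute is the summation of the Gaussian inequality along the sequence (\ref{iteration}), in Lemma \ref{key}, which makes the proof short and self-contained.

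We proceed in the following order. Section \ref{def} fixes the notation and the hypotheses. Sections \ref{L2} and \ref{unif} treat $L^{2}$ and uniform convergence, respectively. Section \ref{examples} contains three examples, and in Section \ref{final} we compare the proof with the other available arguments.

\section{The inverse iteration sequence and its remainder\label{def}}

Functions are real valued, and equations are understood weakly in $H_{0}^{1}(\Omega)$. We take two textbook facts about the Laplacian for granted. First, $L^{2}(\Omega)$ has an orthogonal basis of Dirichlet eigenfunctions, whose eigenvalues tend to infinity. Second, eigenfunctions are continuous in the open set $\Omega$ (see \cite[Corollary 8.11]{GT}). The latter fact serves only to speak of pointwise values and nodal sets, and enters none of the norm estimates.

Fix $\sigma>0$ outside the spectrum and let $S:=(-\Delta_{\sigma})^{-1}:L^{2}(\Omega)\rightarrow H_{0}^{1}(\Omega)$, so that $\phi_{n}=S^{n}u$. For $a>0$, let $E_{a}\subset L^{2}(\Omega)$ be the closed span of the eigenfunctions whose eigenvalues lie at distance at least $a$ from $\sigma$. Parseval's identity gives
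\begin{equation}
\Vert S^{n}g\Vert_{2}\leqslant a^{-n}\Vert g\Vert_{2}\qquad\text{for all }g\in E_{a},\ n\geqslant0.\label{parseval}
\end{equation}

Write $u=\sum_{j}e_{u}^{j}$, where the $e_{u}^{j}$ are the non-zero projections of $u$ on the eigenspaces and $\lambda_{u}^{1}<\lambda_{u}^{2}<\ldots$ are their eigenvalues. We assume throughout that
\begin{equation}
\text{exactly one of the }\lambda_{u}^{j}\text{ is nearest to }\sigma.\tag{H}\label{H}
\end{equation}
This is implicit in \cite{BEGM}, and it cannot be dropped (see Section \ref{examples}). Denote this eigenvalue by $\lambda$ and the corresponding projection by $e$; in \cite{BEGM} they are called $\lambda_{u}^{\sigma}$ and $e_{u}^{\sigma}$. Set
\[
\delta:=\lambda-\sigma,\qquad\rho:=\min_{\lambda_{u}^{j}\neq\lambda}|\lambda_{u}^{j}-\sigma|,\qquad q:=\frac{|\delta|}{\rho}<1.
\]
If $u=e$, let $\rho$ be any number greater than $|\delta|$.

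Since $\delta Se=e$, the rescaled iterates are
\begin{equation}
w_{n}:=\delta^{n}\phi_{n}=e+\psi_{n},\qquad\text{where }\psi_{n}:=\delta^{n}S^{n}(u-e).\label{split}
\end{equation}
The remainder $\psi_{n}$ is orthogonal to $e$, so $\Vert w_{n}\Vert_{2}\geqslant\Vert e\Vert_{2}>0$. As $u-e\in E_{\rho}$ and $\Vert u-e\Vert_{2}\leqslant\Vert u\Vert_{2}$, it follows from (\ref{parseval}) that
\begin{equation}
\Vert\psi_{n}\Vert_{2}\leqslant q^{n}\Vert u\Vert_{2}.\label{psi2}
\end{equation}

Finally, the projection of $u$ on the line through $\phi_{n}$ and the Rayleigh quotient will be denoted by
\[
u_{n}:=\frac{\langle u,\phi_{n}\rangle_{2}}{\Vert\phi_{n}\Vert_{2}^{2}}\,\phi_{n}\qquad\text{and}\qquad\mathcal{R}(v):=\frac{\Vert\nabla v\Vert_{2}^{2}}{\Vert v\Vert_{2}^{2}}.
\]

\section{$L^{2}$-convergence of the iterates\label{L2}}

We start with an elementary lemma which serves both norms.

\begin{lemma}
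\label{norms}Let $\Vert\cdot\Vert$ be the $L^{2}$-norm or the $L^{\infty}$-norm. Suppose that $\Vert e\Vert<\infty$ and $\Vert\psi_{n}\Vert=O(q^{n})$. Then
\[
\left\Vert \frac{e+\psi_{n}}{\Vert e+\psi_{n}\Vert}-\frac{e}{\Vert e\Vert}\right\Vert \leqslant\frac{2\Vert\psi_{n}\Vert}{\Vert e\Vert}
\]
whenever $\Vert\psi_{n}\Vert<\infty$. Moreover,
\[
\frac{\Vert\phi_{n}\Vert}{\Vert\phi_{n+1}\Vert}=|\delta|+O(q^{n})\qquad\text{and}\qquad\Vert u_{n}-e\Vert=O(q^{n}).
\]
\end{lemma}

\begin{proof}
We have $\big|\Vert w_{n}\Vert-\Vert e\Vert\big|\leqslant\Vert\psi_{n}\Vert$. The first two claims therefore follow from the identities
\[
\frac{w_{n}}{\Vert w_{n}\Vert}-\frac{e}{\Vert e\Vert}=\frac{\Vert e\Vert-\Vert w_{n}\Vert}{\Vert e\Vert}\,\frac{w_{n}}{\Vert w_{n}\Vert}+\frac{\psi_{n}}{\Vert e\Vert},\qquad\frac{\Vert\phi_{n}\Vert}{\Vert\phi_{n+1}\Vert}=|\delta|\frac{\Vert w_{n}\Vert}{\Vert w_{n+1}\Vert}.
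\]
For the third, note that $u_{n}=c_{n}(e+\psi_{n})$, where by (\ref{psi2})
\[
c_{n}=\frac{\Vert e\Vert_{2}^{2}+\langle u,\psi_{n}\rangle_{2}}{\Vert e\Vert_{2}^{2}+\Vert\psi_{n}\Vert_{2}^{2}}=1+O(q^{n}).
\]
\end{proof}

\begin{theorem}
\label{main2}Let $0\neq u\in L^{2}(\Omega)$, let $\sigma>0$ be outside the spectrum, and assume \textup{(\ref{H})}.
\begin{enumerate}
\item[(i)] For all $n\geqslant0$, $\Vert\psi_{n}\Vert_{2}\leqslant q^{n}\Vert u\Vert_{2}$.

\item[(ii)] For all $n\geqslant0$,
\[
\left\Vert \frac{e+\psi_{n}}{\Vert e+\psi_{n}\Vert_{2}}-\frac{e}{\Vert e\Vert_{2}}\right\Vert _{2}\leqslant\frac{2\Vert\psi_{n}\Vert_{2}}{\Vert e\Vert_{2}}.
\]

\item[(iii)] $\Vert\phi_{n}\Vert_{2}/\Vert\phi_{n+1}\Vert_{2}\rightarrow|\lambda-\sigma|$ and $u_{n}\rightarrow e$ in $L^{2}(\Omega)$, both with error $O(q^{n})$. For all $n\geqslant1$,
\begin{equation}
|\mathcal{R}(\phi_{n})-\lambda|\leqslant(\rho+|\delta|)\frac{\Vert u\Vert_{2}^{2}}{\Vert e\Vert_{2}^{2}}\,q^{2n}.\label{rate}
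\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except (\ref{rate}) is contained in (\ref{psi2}) and Lemma \ref{norms}. Test the equation $-\Delta w_{n}=\lambda w_{n}+\delta(w_{n-1}-w_{n})$ with $w_{n}$. Since $w_{n-1}-w_{n}=\psi_{n-1}-\psi_{n}$ is orthogonal to $e$, we get
\[
\mathcal{R}(\phi_{n})-\lambda=\mathcal{R}(w_{n})-\lambda=\delta\,\frac{\langle\psi_{n-1}-\psi_{n},\psi_{n}\rangle_{2}}{\Vert w_{n}\Vert_{2}^{2}}.
\]
Now (\ref{rate}) follows from (\ref{psi2}), $\Vert w_{n}\Vert_{2}\geqslant\Vert e\Vert_{2}$ and $|\delta|/q=\rho$.
\end{proof}

\section{Uniform convergence of the iterates\label{unif}}

Our goal is an $L^{\infty}$ version of (\ref{parseval}). Let $G_{t}(z):=(4\pi t)^{-N/2}\exp(-|z|^{2}/4t)$, so that $\partial_{t}G_{t}=\Delta G_{t}$. Fix $x\in\Omega$ and define, for $v\in L^{2}(\Omega)$ and $t>0$,
\[
[v]_{t}:=\exp(\sigma t)\left(\int_{\Omega}G_{t}(x-y)\,v(y)^{2}\,dy\right)^{1/2}.
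\]
Since $G_{t}\leqslant(4\pi t)^{-N/2}$, we have
\begin{equation}
[v]_{t}\leqslant\exp(\sigma t)\,(4\pi t)^{-N/4}\Vert v\Vert_{2}.\label{trivial}
\end{equation}

\begin{lemma}
\label{weight}If $f\in L^{2}(\Omega)$ and $v=Sf$, then $\dfrac{d}{dt}[v]_{t}\geqslant-[f]_{t}$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume $v\neq0$, so that $[v]_{t}$ is a positive smooth function of $t$. The function $p(y):=G_{t}(x-y)$ is bounded together with its derivatives. Hence $pv\in H_{0}^{1}(\Omega)$ and
\[
\int_{\Omega}\nabla v\cdot\nabla(pv)=\int_{\Omega}p|\nabla v|^{2}-\frac{1}{2}\int_{\Omega}v^{2}\Delta p.
\]
Indeed, this is an integration by parts for $v\in C_{c}^{\infty}(\Omega)$, and it extends to $H_{0}^{1}(\Omega)$ by density. By the equation $-\Delta v=\sigma v+f$, the left-hand side equals $\int_{\Omega}(\sigma v+f)pv$. Using $\partial_{t}p=\Delta p$ and the Cauchy--Schwarz inequality, we obtain
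\begin{align*}
[v]_{t}\,\frac{d}{dt}[v]_{t}&=\exp(2\sigma t)\left(\sigma\int_{\Omega}pv^{2}+\frac{1}{2}\int_{\Omega}v^{2}\Delta p\right)\\
&=\exp(2\sigma t)\left(\int_{\Omega}p|\nabla v|^{2}-\int_{\Omega}pfv\right)\geqslant-[v]_{t}\,[f]_{t}.
\end{align*}
\end{proof}

In the next lemma these inequalities are added up as in the proof of Taylor's formula. We write $C_{N}:=(N+1)\exp(1)(4\pi)^{-N/4}$.

\begin{lemma}
\label{key}If $g\in E_{a}$ and $n$ is an integer greater than $N/4$, then
\[
\Vert S^{n}g\Vert_{\infty}\leqslant C_{N}(\sigma+a)^{N/4}a^{-n}\Vert g\Vert_{2}.
\]
\end{lemma}

\begin{proof}
Let
\[
F(t):=\sum_{i=0}^{n-1}\frac{t^{i}}{i!}\,[S^{n-i}g]_{t}.
\]
By Lemma \ref{weight}, the lower bound for its derivative telescopes:
\[
F^{\prime}(t)\geqslant\sum_{i=1}^{n-1}\frac{t^{i-1}}{(i-1)!}[S^{n-i}g]_{t}-\sum_{i=0}^{n-1}\frac{t^{i}}{i!}[S^{n-i-1}g]_{t}=-\frac{t^{n-1}}{(n-1)!}[g]_{t}.
\]
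Hence, for $0<s<T$, (\ref{trivial}) and (\ref{parseval}) give
\begin{align*}
[S^{n}g]_{s}\leqslant F(s)&\leqslant F(T)+\int_{0}^{T}\frac{t^{n-1}}{(n-1)!}[g]_{t}\,dt\\
&\leqslant\frac{\exp(\sigma T)}{(4\pi T)^{N/4}}\,a^{-n}\Vert g\Vert_{2}\left(\sum_{i=0}^{n-1}\frac{(aT)^{i}}{i!}+\frac{4n}{4n-N}\,\frac{(aT)^{n}}{n!}\right).
\end{align*}
Since $4n-N\geqslant1$, the expression in parentheses is at most $(N+1)\exp(aT)$. With $T=1/(\sigma+a)$, this bounds $[S^{n}g]_{s}$ by the asserted quantity, for every center $x$.

Finally, extend $v:=S^{n}g$ by zero. As $s\rightarrow0$ we have $G_{s}\ast v^{2}\rightarrow v^{2}$ in $L^{1}(\mathbb{R}^{N})$. Thus $[v]_{s}\rightarrow|v(x)|$ for almost every $x$ along some sequence $s\rightarrow0$, and the lemma follows.
\end{proof}

\begin{theorem}
\label{maininf}Let $0\neq u\in L^{2}(\Omega)$, let $\sigma>0$ be outside the spectrum, and assume \textup{(\ref{H})}. Then $e$ and all $\phi_{n}$ with $n>N/4$ are bounded and continuous in $\Omega$, and the following statements hold.
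\begin{enumerate}
\item[(i)] For all $n>N/4$,
\begin{equation}
\Vert\psi_{n}\Vert_{\infty}\leqslant C_{N}(\sigma+\rho)^{N/4}q^{n}\Vert u\Vert_{2}\label{psiinf}
\end{equation}
and
\[
\left\Vert \frac{e+\psi_{n}}{\Vert e+\psi_{n}\Vert_{\infty}}-\frac{e}{\Vert e\Vert_{\infty}}\right\Vert _{\infty}\leqslant\frac{2\Vert\psi_{n}\Vert_{\infty}}{\Vert e\Vert_{\infty}}.
\]

\item[(ii)] $\Vert\phi_{n}\Vert_{\infty}/\Vert\phi_{n+1}\Vert_{\infty}\rightarrow|\lambda-\sigma|$ and $u_{n}\rightarrow e$ uniformly in $\Omega$, both with error $O(q^{n})$.

\item[(iii)] On every compact set $\mathcal{K}\subset\{x\in\Omega:e(x)\neq0\}$, the quotient $\phi_{n}/\phi_{n+1}$ is defined for large $n$ and converges uniformly to $\lambda-\sigma$, with error $O(q^{n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n>N/4$. Lemma \ref{key} with $a=|\delta|$ shows that $e=\delta^{n}S^{n}e$ and $\phi_{n}=S^{n}u$ are bounded. Applied to the tails $g=\sum_{j>J}e_{u}^{j}$, it shows that the eigenfunction expansion of $\phi_{n}$ converges uniformly. Hence $\phi_{n}$ is continuous.

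Lemma \ref{key} with $g=u-e$ and $a=\rho$ gives (\ref{psiinf}). The rest of \textit{(i)} and \textit{(ii)} then follows from Lemma \ref{norms}.

For \textit{(iii)}, let $m:=\min_{\mathcal{K}}|e|>0$. As soon as $\Vert\psi_{n+1}\Vert_{\infty}\leqslant m/2$, we have on $\mathcal{K}$
\[
\left\vert \frac{\phi_{n}}{\phi_{n+1}}-\delta\right\vert =|\delta|\,\frac{|\psi_{n}-\psi_{n+1}|}{|e+\psi_{n+1}|}\leqslant\frac{2|\delta|}{m}\left(\Vert\psi_{n}\Vert_{\infty}+\Vert\psi_{n+1}\Vert_{\infty}\right)=O(q^{n}).
\]
\end{proof}

\section{Examples on the unit interval\label{examples}}

Let $\Omega=(0,1)$ and $s_{k}(x):=\sqrt{2}\sin(k\pi x)$, with eigenvalue $k^{2}\pi^{2}$.

\subsection{A shift halfway between two eigenvalues}

Take $u=s_{1}+s_{2}$ and $\sigma=5\pi^{2}/2$. Then $\phi_{n}$ is a multiple of $(-1)^{n}s_{1}+s_{2}$. Hence $u_{n}$ alternates between $u$ and $0$, and $\mathcal{R}(\phi_{n})=\sigma$ is never an eigenvalue. Both theorems therefore fail without (\ref{H}).

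\subsection{The rates of convergence}

Take the same $u$ and $0<\sigma<\pi^{2}$. Then $e=s_{1}$, $\psi_{n}=q^{n}s_{2}$ and
\[
\mathcal{R}(\phi_{n})-\pi^{2}=\frac{3\pi^{2}q^{2n}}{1+q^{2n}}.
\]
Thus the rates in (\ref{psi2}), (\ref{rate}) and (\ref{psiinf}) cannot be improved.

\subsection{The Rayleigh quotient in the $L^{2}$ topology}

In \cite{BEGM} the rate $q^{2n}$ is deduced from the estimate $\mathcal{R}(v)-\mathcal{R}(e)=O(\Vert v-e\Vert_{2}^{2})$, which is how Corollary 2 of that paper is applied. This estimate is false for general $v$, since $s_{1}+s_{k}/k\rightarrow s_{1}$ in $L^{2}(\Omega)$ while $\mathcal{R}(s_{1}+s_{k}/k)\rightarrow2\pi^{2}$. The rate itself is correct, as the direct proof of (\ref{rate}) shows.

\section{Final comments\label{final}}

Theorems \ref{main2} and \ref{maininf} contain Theorems 3 and 8 of \cite{BEGM}. The constant $4$ in the estimates for the normalized iterates becomes $2$, and the unspecified starting indices become $n\geqslant0$ and $n>N/4$. Lemmas \ref{weight} and \ref{key} replace Lemmas 4--7 of that paper, together with the results of Lindqvist and Li--Yau on which those lemmas rest. The constant in (\ref{psiinf}) depends on the domain only through $\rho$.

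We have found no other written proof of the uniform convergence theorem. The shortest one we can assemble from the literature starts from heat kernel domination \cite{Davies}. It passes to a power of a resolvent by the Laplace transform, and then to the shift $\sigma$ by the spectral theorem. That argument is brief only because the domination theorem is quoted. A complete version must construct the Dirichlet semigroup and prove a comparison principle in an irregular domain, by truncation in $H_{0}^{1}(\Omega)$ or by approximation. Elliptic bootstrapping requires instead a Sobolev inequality and an iteration over $L^{p}$ spaces. In Section \ref{unif} the equation is tested with a single function, $pv$, and the boundary enters only through the density of $C_{c}^{\infty}(\Omega)$ in $H_{0}^{1}(\Omega)$.

\end{document}
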